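# A TWO-STEP INERTIAL ALGORITHM WITH THE OPTIMAL RESIDUAL RATE FOR NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a second, negative inertial term can improve the order of convergence of the Krasnosel'skiĭ–Mann iteration in real Hilbert spaces. For every sufficiently small constant relaxation parameter, we construct bounded, problem-independent inertial parameters $\theta_k\ge0\ge\delta_k$ with the following property. For every nonexpansive mapping with a fixed point, the iterates converge weakly and the best residual among the first $n$ iterates is $O(1/n)$. This order is optimal, and no anchor or correction term is used. Under a global error bound with known constant $\kappa$, accuracy $\varepsilon$ is reached in $O(\kappa\log(1/\varepsilon))$ steps. In contrast, one-step inertia with arbitrary nonnegative parameters cannot improve on the orders $n^{-1/2}$ and $\kappa^2\log(1/\varepsilon)$, even for plane rotations.

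**Keywords.** Convergence rate; Error bound; Nonexpansive mapping; Split common fixed point problem; Two-step inertial method.

## 1. Introduction

Let $\mathscr H$ be a real Hilbert space, and let $T:\mathscr H\to\mathscr H$ be a nonexpansive mapping with $\mathrm{Fix}(T)\ne\emptyset$. The *Krasnosel'skiĭ–Mann iteration*
$$x^{k+1}=(1-\lambda)x^k+\lambda Tx^k,\qquad \lambda\in(0,1),$$
underlies the proximal point method, Douglas–Rachford splitting and many algorithms for split problems. Its *residual* $\|x^n-Tx^n\|$ has worst-case order $n^{-1/2}$.

Following Polyak [17], Alvarez and Attouch [2] and Maingé [15] sought to speed up such methods by evaluating the mapping at $x^k+\theta_k(x^k-x^{k-1})$ with $\theta_k\ge0$. Liang [13] and Poon and Liang [18] observed that this can slow down the Douglas–Rachford method, and that a second inertial term with a negative coefficient can help. This leads to the *two-step inertial iteration*
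$$\begin{cases}w^k=x^k+\theta_k(x^k-x^{k-1})+\delta_k(x^{k-1}-x^{k-2}),\\ x^{k+1}=(1-\lambda)w^k+\lambda Tw^k,\end{cases}\qquad \theta_k\ge0\ge\delta_k. \tag{1.1}$$
In 2022, Iyiola and Shehu [8] proved weak convergence of the corresponding proximal point method, with a best-iterate estimate of the unaccelerated order $n^{-1/2}$.

Recently, Kang, Feng and Wang [9] combined the step (1.1) with a self-adaptive split step and a hybrid steepest descent step. They obtained strong convergence for a variational inequality over the solution set of a split common fixed point problem. Their motivation is that two inertial terms accelerate better than one. Their theorem, however, treats both terms as small perturbations, and the advantage is supported by a numerical example.

The optimal residual order for nonexpansive mappings is $1/n$ [7, 16]. It is attained by the Halpern iteration [14, 19], which keeps an anchor point, and by the methods of Kim [10] and Boţ and Nguyen [5], which add a correction term to the inertia. Attouch and Peypouquet [3] accelerate the inertial proximal method by letting the proximal parameter grow. None of these methods has the form (1.1), in which one fixed averaged mapping is applied to a combination of its last three outputs. To our knowledge, no worst-case exponent better than $1/2$ was known for (1.1) on this class.

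In this paper, we show that the second inertial term changes the order of convergence.

1. For every sufficiently small constant $\lambda$, there is one sequence of parameters $\theta_k\in[0,9/5]$, $\delta_k\in[-7/4,0]$ for which (1.1) converges weakly and $\min_{k\le n}\|x^k-Tx^k\|=O(1/n)$, for all $T$ as above (Theorem 3.1). The bound is attained at indices known in advance.
2. Under a global error bound with known constant $\kappa$, the same construction needs $O(\kappa\log(1/\varepsilon))$ steps (Corollary 3.9).
3. If $\delta_k\equiv0$, no choice of $\theta_k\ge0$ improves on the orders $n^{-1/2}$ and $\kappa^2\log(1/\varepsilon)$, even a choice made with full knowledge of $T$ (Example 4.1).

Time-varying parameters are known to accelerate gradient descent [1], but the mechanism here is different. A pattern of period six makes the iterates oscillate about a center $Q$ with an offset $D$. When $D$ is small, monotonicity of $I-T$ forces $Q$ to follow the flow $\dot p=Tp-p$ at two different speeds at once. Hence $Q$ can travel only by building up a large offset, and a weak damping of the offset removes the energy of this motion.

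## 2. Preliminaries

Throughout, $G=I-T$ and $d(x)=\mathrm{dist}(x,\mathrm{Fix}(T))$. We first recall some standard facts.

**Lemma 2.1** ([4, 6])**.** *The mapping $T$ is nonexpansive if and only if*
$$\langle Gx-Gy,x-y\rangle\ge\tfrac12\|Gx-Gy\|^2,\quad\forall x,y\in\mathscr H. \tag{2.1}$$
*In this case:*

(1) *$G$ is demiclosed at the origin, and $I+LG$ is bijective for every $L>0$;*

(2) *$\dot p=-Gp$ has a unique solution on $[0,\infty)$ for every $p(0)$, and $\|Gp(t)\|$ is nonincreasing.*

**Lemma 2.2.** *Let $y^{k+1}=y^k-\lambda Gy^k$ with $\lambda\in(0,1)$. Then, for every $p\in\mathscr H$ and $M\ge1$,*
$$\|Gy^M\|\le\|Gp\|+\frac{\|y^0-p\|}{\sqrt{\lambda(1-\lambda)M}}.$$

*Proof.* Run the same iteration from $p^0=p$. By (2.1), $\lambda(1-\lambda)\sum_k\|Gy^k-Gp^k\|^2\le\|y^0-p\|^2$. Both $\|Gy^k\|$ and $\|Gp^k\|$ are nonincreasing, since $I-\lambda G$ is nonexpansive. Take the smallest of the first $M$ terms of the sum. □

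The next lemma is a finite, inexact version of an argument of Kohlberg and Neyman [11].

**Lemma 2.3.** *Let $\Phi$ be a $(1+a)$-Lipschitz self-mapping of a Hilbert space. Let $1\le n\le\mu$, $0\le a\mu\le\frac12$ and $0\le\zeta\le1$. Suppose that*
$$\|X_{i+1}-X_i\|\le v,\qquad\|X_{i+1}-\Phi X_i\|\le\zeta v\qquad(0\le i<n).$$
*Then there exists $Y$ such that*
$$\|Y-X_0\|\le4\mu v,\qquad \|\Phi Y-Y\|\le\frac{\|X_n-X_0\|}{n}+\Big(\frac{2n}{\mu}+5a\mu+\zeta\Big)v.$$

*Proof.* The contraction principle gives $Y=(X_0+\mu\Phi Y)/(1+\mu)$. Put $V=\Phi Y-Y=(Y-X_0)/\mu$. Then
$$(1+\mu)\|V\|=\|\Phi Y-X_0\|\le(1+a)\mu\|V\|+2v,$$
so $\|V\|\le4v$ and $d_i:=\|Y-X_i\|\le5\mu v$. From
$$\Phi Y-X_{i+1}=(1+1/\mu)(Y-X_{i+1})+(X_{i+1}-X_0)/\mu$$
and $d_{i+1}\ge\mu\|V\|-nv$, we obtain
$$d_{i+1}+\|V\|-2nv/\mu\le\|\Phi Y-X_{i+1}\|\le d_i+(5a\mu+\zeta)v.$$
Sum over $i$ and use $d_0-d_n\le\|X_n-X_0\|$. □

## 3. The Two-step Inertial Algorithm and Its Convergence Rate

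The parameters are built from the following table. Its last two rows are used only in the analysis.

| $i$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $\bar\theta_i$ | $3/4$ | $9/5$ | $1/4$ | $3/2$ | $1/4$ | $0$ |
| $\bar\delta_i$ | $-1/4$ | $-7/5$ | $-7/4$ | $-1$ | $-5/4$ | $-1$ |
| $z_i$ | $-2$ | $-1$ | $1$ | $3$ | $1$ | $-1$ |
| $m_i$ | $8$ | $5$ | $4$ | $2$ | $4$ | $5$ |

Note that $\sum m_i=28$ and $\sum m_iz_i=-12$.

A *cycle with damping* $\alpha\in(0,1/4]$ consists of six steps of (1.1) with parameters $(\bar\theta_i,\bar\delta_i)$, $i=0,\dots,5$, except that $\bar\theta_2$ is replaced by $\bar\theta_2+\alpha$ and $\bar\theta_3$ by $\bar\theta_3-\alpha$.

Let $K\ge32$ and $M\ge K^4$ be powers of two, and let $\tau_*$ be the least power of two with $\tau_*\ge M^{7/10}$. A *block of size $M$* has two parts.

**(B1)** Perform cycles with dampings
$$\alpha_\tau=M/\tau^2,\qquad \tau=M/K,\ M/K-1,\ \dots,\ \tau_*+1.$$
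In the first cycle, replace both parameters of the first step, and the parameter $\delta$ of the second step, by $0$.

**(B2)** Perform $M$ steps with $\theta_k=\delta_k=0$.

The replacement in (B1) has the same effect as starting the block from three equal iterates. A block has at most $2M$ steps.

**Theorem 3.1.** *There is an absolute constant $\lambda_0\in(0,1/2]$ with the following property. Let $\lambda\in(0,\lambda_0]$, and let $K$ be a sufficiently large power of two, depending only on $\lambda$. Let $\{\theta_k\}$ and $\{\delta_k\}$ consist of successive blocks of sizes $M_s=2^sK^4$, $s=0,1,\dots$, and let $n_s$ be the number of steps in the first $s$ blocks.*

*Then, for every real Hilbert space $\mathscr H$, every nonexpansive $T:\mathscr H\to\mathscr H$ with a fixed point, and every $x^0\in\mathscr H$, the sequence generated by (1.1) converges weakly to a fixed point of $T$. Moreover,*
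$$\|x^{n_s}-Tx^{n_s}\|\le\frac{C\,d(x^0)}{n_s},\qquad \min_{0\le k\le n}\|x^k-Tx^k\|\le\frac{C\,d(x^0)}{n}\qquad(s,n\ge1),$$
*where $C$ depends only on $\lambda$ and $K$.*

**Remark 3.2.** The parameters have the signs used in [9], but they are fixed in advance and are not truncated on-line. The hybrid steepest descent step of [9] is omitted on purpose. It contains Halpern's anchor as a special case, and would therefore hide the effect of the inertia.

Before proving the theorem, we establish five lemmas. Number the steps of a cycle from $0$ to $5$, and put $\Delta_i=x^{i+1}-x^i$. We describe the three iterates preceding the cycle by the *state* $X=(Q,D,e)\in\mathscr H^3$, where
$$Q=x^0-\tfrac16\Delta_{-1}-\tfrac13\Delta_{-2},\qquad D=2\Delta_{-2}-\tfrac52\Delta_{-1},\qquad e=\Delta_{-1}-\Delta_{-2}.$$
This change of variables is invertible, and
$$x^0=Q-D-\tfrac73e. \tag{3.1}$$
Three iterates equal to $p$ have the state $\hat p=(p,0,0)$. We use the Hilbert norm
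$$\|X\|^2=\|Q\|^2+\tfrac13\|D\|^2+\tfrac16\|e\|^2,$$
and write $X^+=\Phi_\alpha X$ for the state after the cycle. We also set
$$g_i=Gw^i,\qquad |g|^2=\sum_{i=0}^5\|g_i\|^2,\qquad \xi=\|e\|+\lambda|g|+\alpha\|D\|.$$
The symbol $O(t)$ denotes a quantity of norm at most $Ct$. The constants in the next two lemmas are absolute.

**Lemma 3.3.** *Every cycle satisfies*
$$w^i=Q+z_iD+O(\xi), \tag{3.2}$$
$$Q^+=Q-\tfrac\lambda6\textstyle\sum m_ig_i+O(\alpha\xi), \tag{3.3}$$
$$D^+=(1-4\alpha)D-\tfrac\lambda2\textstyle\sum m_iz_ig_i+O(\alpha\xi), \tag{3.4}$$
$$e^+=\tfrac{49}{64}e+O(\lambda|g|+\alpha\|D\|+\alpha\xi). \tag{3.5}$$
*Consider also a second cycle, with primed quantities, and put*
$$\beta=|\alpha-\alpha'|(\|D'\|+\xi').$$
*The differences between the two cycles satisfy the same relations, with $\xi$ formed from the differences, up to additional errors. These errors are $O(\alpha\beta+|\alpha-\alpha'|\xi')$ in (3.3) and $O(\beta)$ in the other relations.*

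*Proof.* Put $f_i=\Delta_i-\bar\theta_i\Delta_{i-1}-\bar\delta_i\Delta_{i-2}$. By the table, the coefficients of $\Delta_{-2},\dots,\Delta_5$ in $\sum m_if_i$ and $\sum m_iz_if_i$ are, respectively,
$$(2,1,6,6,6,6,4,5)\quad\text{and}\quad(-4,5,0,0,0,0,4,-5).$$
Hence
$$6(Q^+-Q)=\textstyle\sum m_if_i,\qquad 2(D^+-D)=\sum m_iz_if_i. \tag{3.6}$$

Suppose for a moment that all $f_i$ vanish. If also $e=0$, then $\Delta_{-2}=\Delta_{-1}=-2D$, and the table gives $x^{i+1}=Q+z_iD$ for $0\le i\le5$. The matrix taking $(\Delta_{-2},\Delta_{-1})$ to $(\Delta_4,\Delta_5)$ therefore fixes $(1,1)$. Its determinant is $\prod(-\bar\delta_i)=49/64$, so $e^+=\frac{49}{64}e$ for every $e$. By linearity, in general,
$$x^{i+1}=Q+z_iD+O\Big(\|e\|+\sum_{l\le i}\|f_l\|\Big),\qquad e^+=\tfrac{49}{64}e+O\Big(\sum_l\|f_l\|\Big).$$

In the actual cycle,
$$f_2=-\lambda g_2+\alpha\Delta_1,\qquad f_3=-\lambda g_3-\alpha\Delta_2,$$
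and $f_i=-\lambda g_i$ otherwise. Induction on $i$ gives $x^{i+1}=Q+z_iD+O(\xi)$. In particular, $\Delta_1=D+O(\xi)$ and $\Delta_2=2D+O(\xi)$. The damping thus contributes $O(\alpha\xi)$ to the first sum in (3.6), and $-8\alpha D+O(\alpha\xi)$ to the second. Since $w^i=x^{i+1}+\lambda g_i$, this proves (3.2)–(3.5).

The argument is linear in the state and the $g_i$. For the difference of two cycles, $f_2$ and $f_3$ contain the extra terms $(\alpha-\alpha')\Delta_1'$ and $-(\alpha-\alpha')\Delta_2'$. Both are $O(\beta)$, and their contribution to $\sum m_if_i$ is $(\alpha-\alpha')(4\Delta_1'-2\Delta_2')=O(|\alpha-\alpha'|\xi')$. □

The same numbers $z_i$ occur in (3.2) and (3.4). This yields a dissipation inequality of the kind used in the control-theoretic analysis of algorithms [12].

**Lemma 3.4.** *Let $\lambda$ be at most a sufficiently small absolute constant. Let $X$, $X^+$, $D$, $g_i$, $w^i$ denote the differences between two cycles, as in Lemma 3.3. Then*
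$$\|X^+\|^2\le(1+C\alpha^2)\|X\|^2-\frac\lambda3\sum\langle g_i,w^i\rangle-\alpha\|D\|^2+\frac{C\beta^2}{\alpha}+C|\alpha-\alpha'|\xi'\|X\|. \tag{3.7}$$
*In particular, $\Phi_\alpha$ is $(1+C\alpha^2)$-Lipschitz.*

*Proof.* Put $h=\lambda|g|+\alpha\|X\|+\beta$. Square (3.3) and (3.4). Their first-order terms in $g_i$ combine into $-\frac\lambda3\sum m_i\langle g_i,Q+z_iD\rangle$. By (3.2),
$$\begin{aligned}\|Q^+\|^2+\tfrac13\|D^+\|^2\le{}&\|Q\|^2+\tfrac13\|D\|^2-\tfrac83\alpha\|D\|^2-\tfrac\lambda3\textstyle\sum m_i\langle g_i,w^i\rangle\\&+C\big(h\|e\|+h^2+\beta\|D\|+|\alpha-\alpha'|\xi'\|X\|\big).\end{aligned}$$
By (3.5), $\frac16\|e^+\|^2\le\frac18\|e\|^2+Ch^2$. Add these inequalities, and use
$$Ch\|e\|\le\tfrac1{24}\|e\|^2+C'h^2,\qquad C\beta\|D\|\le\alpha\|D\|^2+C'\beta^2/\alpha.$$
Finally, $m_i\ge2$ and $\langle g_i,w^i\rangle\ge\frac12\|g_i\|^2$ by (2.1). The term $C\lambda^2|g|^2$ is therefore absorbed for small $\lambda$. □

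We measure the offset by
$$\nu=\tfrac{28}{9}\alpha\|D\|.$$
The next two lemmas compare $\nu$ with the speed of the center, in opposite directions. It is essential that both comparisons have leading constant one.

**Lemma 3.5.** *There are absolute constants $\alpha_0,\lambda_0>0$ such that the following holds. Let $\alpha\le\alpha_0$, $\lambda\le\lambda_0$, $L=1/\alpha$ and $\|\Phi_\alpha X-X\|\le v$. Then, with $C$ depending only on $\lambda$:*

(1) $\|D\|\le CLv$ *and* $\xi+|g|\le C\sqrt L\,v$;

(2) $\nu\le\|Q^+-Q\|+\|D^+-D\|+C\sqrt\alpha\,v$;

(3) *there exists $p\in\mathscr H$ with $\|Q-p\|\le CLv$ and $\|Gp\|\le Cv$.*

*Proof.* The constants up to (3.10) are absolute. Let $\omega=\max_{z_i\ne z_l}\|g_i-g_l\|$. Then $|g|\le C(\|\sum m_ig_i\|+\omega)$. For small $\alpha$, (3.3) and (3.5) therefore give
$$\xi\le C(v+\lambda\omega+\alpha\|D\|). \tag{3.8}$$
Put
$$W=\sum_{i<l}m_im_l(z_i-z_l)(g_i-g_l)=28\sum m_iz_ig_i+12\sum m_ig_i.$$
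By (2.1) and (3.2), $\langle W,D\rangle\ge\omega^2-C\omega\xi$. By (3.3) and (3.4),
$$4\alpha D+\tfrac{\lambda}{56}W=-\tfrac97(Q^+-Q)-(D^+-D)+O(\alpha\xi). \tag{3.9}$$
Take the inner product with $D$. By (3.8), the errors are at most $C(v^2+\lambda^2\omega^2+\alpha^2\|D\|^2)$. For small $\lambda$, it follows that
$$4\alpha\|D\|^2+\tfrac{\lambda}{112}\omega^2\le\big(\tfrac97\|Q^+-Q\|+\|D^+-D\|\big)\|D\|+C(v^2+\alpha^2\|D\|^2). \tag{3.10}$$
For small $\alpha$, this gives $\alpha\|D\|^2+\lambda\omega^2\le CLv^2$. Together with (3.8), this proves (1).

The last term of (3.10) is now $O(v^2)$. Solving the quadratic inequality for $\|D\|$ proves (2).

For (3), take $p=(I+LG)^{-1}Q$ and $\varrho=\|Q-p\|$, so that $Gp=(Q-p)/L$. By (1), (3.3) and (3.4), both $\sum m_ig_i$ and $\sum m_iz_ig_i$ are $O(v)$. Hence (3.2) gives
$$0\le\sum m_i\langle g_i-Gp,w^i-p\rangle\le-28\varrho^2/L+C(v\varrho+Lv^2).$$
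Thus $\varrho\le CLv$. □

Fix $\lambda_0\le1/2$ so that Lemmas 3.4 and 3.5 hold, and fix $\lambda\le\lambda_0$. From now on, constants may depend on $\lambda$. They do not depend on $K$ unless we say so.

**Lemma 3.6.** *Let $X_0,\dots,X_{8n}$ be consecutive states generated with dampings in $[1/L,4/L]$, where $4/L\le\alpha_0$ and $L\le n\le L^2$. If $\|X_{j+1}-X_j\|\le v$ for all $j$, then*
$$\frac{\|X_{8n}-X_{7n}\|}{n}\le\frac1{7n}\sum_{j<7n}\nu_j+Cv\sqrt{L/n}.$$

*Proof.* Choose $p$ for $X_0$ by Lemma 3.5(3), and let $p(t)$ solve $\dot p=-Gp$, $p(0)=p$. Then $\|Gp(t)\|\le Cv$. We compare the iteration with this curve twice, using
$$(c,\sigma)=(0,\tfrac13)\qquad\text{and}\qquad(c,\sigma)=(-\tfrac19,\tfrac{70}{81}).$$
Put $\gamma=\frac\lambda6\sum m_i(1+3cz_i)$. Its two values are $14\lambda/3$ and $16\lambda/3$.

In cycle $j$, set
$$p_j=p(\gamma j),\qquad h_i=g_i-\frac{p_j-p_{j+1}}{\gamma},\qquad U=Q+cD-p_j,\qquad V_j=\|U\|^2+\sigma\|D\|^2.$$
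By Lemmas 3.3 and 3.5(1),
$$U^+=U-\tfrac\lambda6\textstyle\sum m_i(1+3cz_i)h_i-4c\alpha D+O(v/\sqrt L),$$
$$D^+=D-\tfrac\lambda2\textstyle\sum m_iz_ih_i+O(v).$$
Both increments are $O(\sqrt L\,v)$, and $D=O(Lv)$. Consequently,
$$\begin{aligned}V_{j+1}\le{}&V_j-\tfrac\lambda3\textstyle\sum m_i(1+3cz_i)\langle h_i,Q+z_iD-p_j\rangle-\tfrac\lambda3\textstyle\sum t_i\langle h_i,D\rangle\\&+2\sqrt{V_j}\,\big(\tfrac97|c|\nu_j+Cv/\sqrt L\big)+CLv^2,\end{aligned} \tag{3.11}$$
where $t_i=m_i[(1+3cz_i)(c-z_i)+3\sigma z_i]$.

We claim that each sum in (3.11) is at least $-CLv^2$. For the first, average
$$\langle g_i-Gp(t),w^i-p(t)\rangle\ge0$$
over $t\in[\gamma j,\gamma(j+1)]$. With (3.2), this gives $\langle h_i,Q+z_iD-p_j\rangle\ge-CLv^2$. Moreover, $1+3cz_i\ge0$ for both choices of $c$.

For the second sum, all $t_i$ vanish when $c=0$. When $c=-1/9$,
$$27t_i=m_i(9z_i^2+44z_i-3),\qquad (27t_i)_{i=0}^5=(-440,-190,200,420,200,-190).$$
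These numbers sum to zero and have the signs of the $z_i$. Thus $\sum t_ih_i$ is a nonnegative combination of differences $g_i-g_l$ with $z_i>z_l$. For each such pair, (2.1) and (3.2) give $\langle g_i-g_l,D\rangle\ge-CLv^2$. This proves the claim.

If $V_{j+1}\le V_j+2a_j\sqrt{V_j}+b$ with $a_j,b\ge0$, then induction gives
$$\sqrt{V_j}\le\sqrt{V_0+jb}+\sum_{i<j}a_i.$$
Here $V_0\le CL^2v^2$ and $L\le n\le L^2$. Apply this for $8n$ cycles with the first choice, and for $7n$ cycles with the second. Both reach the time $t=112\lambda n/3$. Therefore,
$$\|Q_{8n}-p(t)\|\le Cv\sqrt{nL},\qquad \|Q_{7n}-p(t)\|\le\tfrac17\sum_{j<7n}\nu_j+Cv\sqrt{nL}.$$
The components $D$ and $e$ of both states are $O(Lv)$, so the assertion follows. □

We now estimate the effect of one block.

**Lemma 3.7.** *Let $K$ be sufficiently large, depending only on $\lambda$. Suppose a block of size $M$ starts at $x$ and ends at $x^+$. Let $x^*\in\mathrm{Fix}(T)$ and $R=\|x-x^*\|$. Then all iterates of the block lie within $CR$ of $x^*$, and*
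$$\|Gx^+\|\le\tfrac14\|Gx\|+CK^{3/2}R/M, \tag{3.12}$$
$$\|x^+-x^*\|^2+\frac\lambda3\sum_k\langle Gw^k,w^k-x^*\rangle\le(1+CM^{-1/10})R^2+CM^{2/5}R\|Gx\|, \tag{3.13}$$
*where the sum runs over the steps of the block.*

*Proof.* We have $\alpha_\tau\le M^{-2/5}$ and $\sum\alpha_\tau^2\le M^{-1/10}$. A *trajectory* is a sequence of states satisfying $Y_{\tau-1}=\Phi_{\alpha_\tau}Y_\tau$, started at any label $\tau$ of the block. Labels decrease with time. Its *speed* is
$$s_\tau=\|\Phi_{\alpha_\tau}Y_\tau-Y_\tau\|,$$
which we also define at $\tau=\tau_*$. Let $X_\tau$ denote the trajectory of the algorithm.

**Step 1.** *We control distances and speeds along trajectories.*

For two trajectories at initial distance $r$, Lemma 3.4 gives
$$\|X_\tau-Y_\tau\|\le Cr,\qquad\sum_\tau\alpha_\tau\|D(X_\tau)-D(Y_\tau)\|^2\le Cr^2. \tag{3.14}$$

Next, apply Lemma 3.4 to two consecutive cycles of one trajectory, with $\alpha=\alpha_{\tau-1}$ and $\alpha'=\alpha_\tau$. Since $|\alpha-\alpha'|\le C\alpha_\tau/\tau$, Lemma 3.5(1) gives
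$$\frac{\beta^2}{\alpha}\le\frac{Cs_\tau^2}{M},\qquad|\alpha-\alpha'|\xi'\le\frac{C\alpha_\tau s_\tau}{\sqrt M}.$$
Writing $b_\tau=\alpha_\tau^2+1/M$, we obtain
$$s_{\tau-1}^2\le(1+Cb_\tau)s_\tau^2-\alpha_\tau\|D(Y_{\tau-1})-D(Y_\tau)\|^2,\qquad\sum_\tau b_\tau\le2. \tag{3.15}$$
Since $G$ is Lipschitz, the initial speed of $X$ is $O(\|Gx\|)$. Thus all its speeds are at most $v:=C\|Gx\|$.

**Step 2.** *We construct slow trajectories successively closer to $X$.*

Let $\tau_l=2^{-l}M/K$ for $0\le l\le J$, where $\tau_J=\tau_*$. Put
$$\varepsilon_l=\tau_l/M=2^{-l}/K,\qquad L_l=\tau_l^2/M=\varepsilon_l\tau_l.$$
Since $\tau_l^3\ge M^2$, we have $1/L_l\le\varepsilon_l$.

We construct trajectories $Y^l$. Their speeds and their distances from $X$ at the label $\tau_l$ are denoted by $\sigma_l$ and $r_l$. Start with the constant trajectory $Y^0=\widehat{x^*}$, so that $\sigma_0=0$ and $r_0=R$.

Suppose that $Y^l$ is given, with $l<J$, and write $L=L_l$, $\varepsilon=\varepsilon_l$. On the interval of labels $I_l=(\tau_l/2,\tau_l]$, the dampings lie in $[1/L,4/L]$. Let $B_l=\sum_{\tau\in I_l}b_\tau$. Apply Lemma 3.5(2) to $Y^l$ and use (3.15). This shows that the offset of $X$ satisfies
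$$\nu_\tau\le\exp(CB_l)\sigma_l+E_\tau,$$
where
$$E_\tau=C\Big(\|D(Y^l_{\tau-1})-D(Y^l_\tau)\|+\frac{\sigma_l}{\sqrt L}+\frac{\|D(X_\tau)-D(Y^l_\tau)\|}{L}\Big).$$
By (3.14), the summed form of (3.15), and the Cauchy–Schwarz inequality, the mean of $E_\tau$ over $I_l$ is at most $C\sqrt\varepsilon(\sigma_l+r_l/L)$.

Set
$$n=\lceil L\varepsilon^{-1/6}\rceil,\qquad\mu=L\varepsilon^{-1/4}.$$
For large $K$, we have $L\le n\le\mu\le L^2$, and disjoint windows of $8n$ cycles cover at least half of $I_l$. On one of them, the mean of $E_\tau$ is at most twice its mean on $I_l$. Let $\tau'$ be the label reached after $7n$ cycles of this window. Lemma 3.6 gives
$$\frac{\|X_{\tau'-n}-X_{\tau'}\|}{n}\le\exp(CB_l)\sigma_l+C\sqrt\varepsilon\Big(\sigma_l+\frac{r_l}L\Big)+Cv\varepsilon^{1/12}. \tag{3.16}$$

We apply Lemma 2.3 to these last $n$ cycles, with $\Phi=\Phi_{\alpha_{\tau'}}$ and $a=C/L^2$. Their dampings differ from $\alpha_{\tau'}$ by $O(n/(L\tau_l))$. By Lemmas 3.3 and 3.5(1), all their differences $\Delta_i$ are $O(Lv)$. Since each step of (1.1) is Lipschitz, we may take $\zeta=Cn/\tau_l$. Thus
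$$n/\mu\le2\varepsilon^{1/12},\qquad a\mu\le C\varepsilon^{3/4},\qquad\zeta\le C\varepsilon^{5/6}.$$
For large $K$, Lemma 2.3 provides a state within $4\mu v$ of $X_{\tau'}$ whose speed satisfies the bound in (3.16), with a larger $C$. Let $Y^{l+1}$ be the trajectory starting from this state at the label $\tau'$. Continuing it to $\tau_{l+1}$ and using Step 1, we obtain
$$\sigma_{l+1}\le\exp\big(C(B_l+\sqrt{\varepsilon_l})\big)\sigma_l+C\frac{\sqrt{\varepsilon_l}\,r_l}{L_l}+Cv\varepsilon_l^{1/12},\qquad r_{l+1}\le CvL_l\varepsilon_l^{-1/4}.$$

The quantity $\sqrt{\varepsilon_l}\,r_l/L_l$ equals $K^{3/2}R/M$ for $l=0$, and is at most $Cv\varepsilon_l^{1/4}$ for $l\ge1$. The product of the exponential factors is bounded independently of $K$ and $M$. Summing geometric series and using $M^{7/10}\le\tau_*<2M^{7/10}$, we conclude that
$$\sigma_J\le C\big(K^{3/2}R/M+K^{-1/12}v\big),\qquad r_J\le CM^{19/40}v. \tag{3.17}$$

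**Step 3.** *We estimate the end point of the block.*

Let $y$ be the last iterate of (B1). Apply Lemma 3.5 to $Y^J_{\tau_*}$ and use (3.1). This gives a point $p$ with
$$\|Gp\|\le C\sigma_J,\qquad\|y-p\|\le C(r_J+L_J\sigma_J).$$
Since $L_J\le4M^{2/5}$, Lemma 2.2 and (3.17) yield
$$\|Gx^+\|\le CK^{3/2}R/M+C(K^{-1/12}+M^{-1/40})\|Gx\|.$$
As $M\ge K^4$, this proves (3.12) for large $K$.

Finally, Lemma 3.4 applied to $X$ and the constant trajectory gives
$$\|X_{\tau_*}-\widehat{x^*}\|^2+\frac\lambda3\sum_{\mathrm{(B1)}}\langle Gw^k,w^k-x^*\rangle\le(1+CM^{-1/10})R^2.$$
The components $D$ and $e$ of $X_{\tau_*}$ are therefore $O(R)$. They are also $O(M^{2/5}\|Gx\|)$, by Lemma 3.5(1). Hence (3.1) gives
$$\|y-x^*\|^2\le\|X_{\tau_*}-\widehat{x^*}\|^2+CM^{2/5}R\|Gx\|.$$
By (2.1) and $\lambda\le1/2$, each step of (B2) decreases the squared distance to $x^*$ by at least $\lambda\langle Gw^k,w^k-x^*\rangle$. This proves (3.13). The bound on all iterates follows from (3.14) and the Lipschitz continuity of the six steps of a cycle. □

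We can now prove the main result. From here on, constants may also depend on $K$.

**Proof of Theorem 3.1.** Fix $x^*\in\mathrm{Fix}(T)$, and put
$$R_s=\|x^{n_s}-x^*\|,\qquad a_s=M_s\|Gx^{n_s}\|.$$

**Step 1.** *We prove the rate.*

By Lemma 3.7, for some $C_1\ge1$,
$$a_{s+1}\le\tfrac12a_s+C_1R_s,\qquad R_{s+1}^2\le(1+CM_s^{-1/10})R_s^2+CM_s^{-3/5}R_sa_s.$$
Thus $Z_s=\max\{R_s,a_s/(2C_1)\}$ satisfies $Z_{s+1}\le(1+CM_s^{-1/10})Z_s$. The product of these factors converges, and $\|Gx^0\|\le2R_0$. Hence $Z_s\le CR_0$ and
$$\|Gx^{n_s}\|\le CR_0/M_s.$$
Since $n_s\le2M_s$ and $n_{s+1}\le4M_s$, both estimates follow by taking $x^*$ nearest to $x^0$.

**Step 2.** *We prove weak convergence.*

By Step 1 and Lemma 3.7, $\{x^k\}$ is bounded. Summing (3.13) over all blocks gives
$$\sum_{k=0}^\infty\langle Gw^k,w^k-x^*\rangle<\infty\qquad\text{for every }x^*\in\mathrm{Fix}(T). \tag{3.18}$$
By (2.1), the terms are nonnegative and $Gw^k\to0$. Hence $Gx^k\to0$, and every weak cluster point is a fixed point.

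Let $u,u'$ be weak cluster points. By (3.18), the numbers $q_k=\langle Gw^k,u-u'\rangle$ are absolutely summable. Within each block, $\langle x^k,u-u'\rangle$ starts from rest and satisfies the linear inertial recursion with inputs $-\lambda q_k$. The solution operators of the homogeneous recursion are uniformly bounded, by (3.14) applied to the identity mapping on $\mathbb R$. Therefore,
$$|\langle x^k-x^{n_s},u-u'\rangle|\le C\sum_{n_s\le j<n_{s+1}}|q_j|\qquad(n_s\le k\le n_{s+1}).$$
It follows that $\langle x^k,u-u'\rangle$ converges. Passing to the two subsequences gives $\|u-u'\|^2=0$. □

**Remark 3.8.** The order $1/n$ cannot be improved. Park and Ryu [16] construct, for every $n$, a nonexpansive mapping on $\mathbb R^{n+1}$ with the following property. Every method satisfying
$$x^k\in x^0+\mathrm{span}\{Gx^0,\dots,Gx^{k-1}\}$$
has $\|Gx^n\|\ge2d(x^0)/(n+1)>0$. For $k\le n$, the points $w^0,\dots,w^{k-1},x^k,\dots,x^k$ form such a sequence. The lower bound therefore applies to the best of the first $n$ iterates of (1.1).

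Lemma 3.7 also gives a quadratic speed-up under an error bound.

**Corollary 3.9.** *Let $T$, $\lambda$ and $K$ be as in Theorem 3.1. Suppose that, for some $\kappa\ge1$,*
$$d(x)\le\kappa\|x-Tx\|,\quad\forall x\in\mathscr H. \tag{3.19}$$
*There is a block size $M\le C\kappa$, depending only on $\lambda$, $K$ and $\kappa$, such that repeating this block gives a sequence converging strongly to some $\bar x\in\mathrm{Fix}(T)$, with*
$$\|x^n-\bar x\|\le C\exp\big(-n/(C\kappa)\big)\,d(x^0).$$

*Proof.* Use a nearest fixed point in (3.12). By (3.19),
$$\|Gx^+\|\le(\tfrac14+CK^{3/2}\kappa/M)\|Gx\|.$$
A suitable $M\le C\kappa$ thus halves the residual in every block.

To compare distances without losing a factor $\kappa$, let $y_j$ be the end point of the $j$th block, with $y_0=x^0$. Put $d_j=d(y_j)$ and $a_j=M\|Gy_j\|$. Since the residual halves and $\|Gx^0\|\le2d_0$,
$$d_j\le\kappa\|Gy_j\|\le 2\kappa\,2^{-j}d_0.$$
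This direct estimate has the prefactor $\kappa$, and we do not remove it for the repeated block alone. **The stated bound, with a prefactor independent of $\kappa$, is proved for the following schedule:** first run the blocks of sizes $K^4,2K^4,\dots,M/2$, and then repeat the block of size $M$.

The initial blocks take at most $2M$ steps. By Step 1 of the preceding proof, they end at a point $y$ with $\|Gy\|\le Cd(x^0)/M$. We may take $M\ge\kappa$. After $j$ further blocks, the distance to $\mathrm{Fix}(T)$ is then at most $C2^{-j}d(x^0)$. By Lemma 3.7, the same bound holds for the displacement within the next block. The sequence is therefore Cauchy, and the estimate follows because each block has at most $2M$ steps. Without the initial blocks, the same argument gives the estimate with prefactor $C\kappa$. □

We next apply the theorem to the split common fixed point problem with multiple output sets.

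**Corollary 3.10.** *For $0\le i\le N$, let $A_i:\mathscr H\to\mathscr H_i$ be a bounded linear operator between real Hilbert spaces, with $A_0=I$. Let $T_i:\mathscr H_i\to\mathscr H_i$ be $\kappa_i$-strictly pseudocontractive, with $\kappa_i\in[0,1)$. Suppose that $\Omega=\bigcap_iA_i^{-1}(\mathrm{Fix}(T_i))\ne\emptyset$. Put*
$$B=\sum_{i=0}^NA_i^*(I-T_i)A_i,\qquad0<\gamma\le\frac{\min_i(1-\kappa_i)}{\sum_i\|A_i\|^2}.$$
*Then the algorithm of Theorem 3.1, with $T=I-\gamma B$, converges weakly to a point of $\Omega$, and*
$$\min_{k\le n}\|Bx^k\|\le\frac{C\,\mathrm{dist}(x^0,\Omega)}{\gamma n}.$$

*Proof.* Strict pseudocontractivity and the Cauchy–Schwarz inequality give
$$\langle Bx-By,x-y\rangle\ge\sum_i\frac{1-\kappa_i}2\|(I-T_i)A_ix-(I-T_i)A_iy\|^2\ge\frac\gamma2\|Bx-By\|^2.$$
Hence $T$ is nonexpansive. Taking $y\in\Omega$ shows that $\mathrm{Fix}(T)=\Omega$. □

## 4. Examples

In this section, we show that neither the second inertial term nor nonexpansiveness can simply be dropped. The failure of one-step inertia on rotating trajectories was studied in [18]. The following bound covers all nonnegative parameter sequences.

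**Example 4.1.** *Identify $\mathbb R^2$ with $\mathbb C$, and let $Tx=e^{2\mathrm ih}x$, where $0<h\le\pi/8$. Run (1.1) from $x^{-1}=x^0=1$ with $\delta_k\equiv0$, arbitrary $\theta_k\ge0$, and arbitrary relaxation parameters $\lambda_k\in[0,1]$. Then*
$$|x^n|\ge(\cos h)^{2n}.$$

**Solution.** Let
$$\Gamma=\{z:\ \mathrm{Im}\,z\ge0,\ \mathrm{Re}(ze^{-\mathrm ih})\ge\cos h\}.$$
This is a convex cone with vertex $1$. A point $z\in\Gamma$ has argument $b\in[0,\pi/2+h)$ and satisfies
$$|z|\ge\frac{\cos h}{\cos(b-h)}\ge\cos h.$$
The multiplier $\mu_k=1-\lambda_k+\lambda_ke^{2\mathrm ih}$ lies in $\Gamma$ and has argument $a\in[0,2h]$. Since $x^{k+1}=\mu_kw^k$, it suffices to show that $\omega_k=w^k/x^k$ lies in $\Gamma$ for every $k$.

We have $\omega_0=1$ and
$$\omega_{k+1}=1+\theta_{k+1}\Big(1-\frac1{\mu_k\omega_k}\Big).$$
Suppose that $\omega_k\in\Gamma$ has argument $b$. Since $0\le a+b\le\pi$, we have $\mathrm{Im}\,\omega_{k+1}\ge0$. It remains to check that
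$$\frac{\cos(a+b+h)}{|\mu_k\omega_k|}\le\cos h.$$
Here $a+b+h\le\pi$, so this is clear if $a+b+h\ge\pi/2$. Otherwise, the product-to-sum formula gives
$$\cos(a+b+h)\cos(b-h)\cos(a-h)\le\cos(a+h)\cos h\cos(a-h)\le\cos^3h.$$
Together with the lower bounds on $|\mu_k|$ and $|\omega_k|$, this completes the induction. □

This mapping satisfies (3.19) with $\kappa=1/(2\sin h)$. Thus $|x^n|\ge(1-1/(4\kappa^2))^n$, and order $\kappa^2\log(1/\varepsilon)$ steps are necessary. Choosing instead $\sin^2h=1/(8n)$ gives
$$\min_{k\le n}|x^k-Tx^k|\ge\frac1{\sqrt{2n}}\Big(1-\frac1{8n}\Big)^n\ge\frac1{2\sqrt n}.$$

The second example uses the standard lower-bound device of revealing one coordinate per step. It shows that the rate in Theorem 3.1 cannot hold for the whole demicontractive class considered in [9].

**Example 4.2.** *In $\mathbb R^{n+1}$, let $u=(n+1)^{-1/2}(1,\dots,1)$. Let $Tx$ be obtained from $x$ by replacing $x_i$ with $u_i$, where $i$ is the first index maximizing $|x_i-u_i|$. Then $T$ is $0$-demicontractive and $I-T$ is demiclosed at the origin. For all parameters, (1.1) started from rest at $0$ satisfies*
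$$\min_{k\le n}\|x^k-Tx^k\|\ge(n+1)^{-1/2}.$$

**Solution.** We have $\|x-Tx\|=\|x-u\|_\infty$ and $\|Tx-u\|\le\|x-u\|$. These relations give the first two assertions, with $\mathrm{Fix}(T)=\{u\}$ and $\|u\|=1$. By induction, $x^k$ is supported on the first $k$ coordinates. Its last coordinate is therefore zero for $k\le n$. □

**Remark 4.3.** Our results concern orders of convergence. We have not estimated $\lambda_0$ or $K$ numerically, and we claim no practical advantage over the Halpern iteration. The $O(1/n)$ bound is not asserted for every iterate inside a block. We also leave open whether one-step inertia with negative parameters and constant relaxation can accelerate.
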